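\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\start}{\mathrm{start}}
\newcommand{\run}{\mathrm{run}}

\title{Stable Matching Beyond Persistence:\\ Undecidability and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bansal, Bhattacharya and Khare prove that a many-to-one market has a stable matching if firms satisfy substitutability (SUB) and individually rational persistence (IRP), and workers satisfy SUB and binary acyclicity. We ask whether their theorem survives when any number of firms may instead use one further substitutable choice correspondence, given by a finite table. We show that this question is undecidable. When the extension fails, the number of firms needed to witness the failure has no computable bound in the size of the table. When it holds, stable matchings can be hard to find: every total NP search problem is polynomial-time equivalent to finding them for some table whose extension holds. The lower bounds use only identical firms and workers who strictly rank at most two contracts. The same conclusions hold in many-to-many markets in which each worker either satisfies SUB and IRP or chooses one contract by a strict ranking.
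\end{abstract}

\section{Introduction}

Existence theorems for stable matchings usually rest on a short axiom about individual choice. The standard one is path independence (PI), which combines substitutability (SUB) with irrelevance of rejected contracts (IRC). Bansal, Bhattacharya and Khare \cite{BBK}, henceforth BBK, give an alternative to IRC. Their axiom, individually rational persistence (IRP), says that a newcomer who is chosen does not displace an incumbent. They prove that a many-to-one market has a stable matching when firms satisfy SUB and IRP and workers satisfy SUB and binary acyclicity (BA). The natural next step is to weaken IRP, ideally to an axiom that identifies exactly which substitutable firms can be admitted to this domain.

We show that no checkable axiom does so. Take one choice correspondence $C$ on a finite set, and let any number of firms use $C$, up to a relabelling of contracts. All other agents remain in BBK's domain. Call $C$ \emph{safe} if every such market has a stable matching. Our main theorem converts a nondeterministic Turing machine into a substitutable $C$. For a machine whose runs all halt, $C$ is safe exactly when the machine accepts every input. Moreover, the stable matchings of certain markets spell out accepting runs.

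It follows that safety is undecidable. Any checkable sufficient condition for it misses some safe substitutable correspondence. Counterexamples can also be uncomputably large: a correspondence may preserve existence until the number of firms using it passes a threshold, and no computable function of its size bounds that threshold.

A second consequence concerns algorithms. BBK's existence proofs are fast procedures, and one might hope that their extensions can be proved in the same way. We show that the safe substitutable correspondences realize every level of difficulty of total NP search, up to polynomial-time equivalence. For one of them, stable matchings always exist and finding one is equivalent to factoring integers. For another, it is equivalent to finding a Nash equilibrium of a bimatrix game.

Encoding a computation in one chosen market is the easier half of the argument. The harder half is to prove existence in \emph{every} market. Contracts carry no labels that the two parties must agree on, so workers can link the copies of $C$ in any pattern, make contracts unavailable, or pass through firms of unbounded size that satisfy IRP. We must show that no such arrangement destroys stability unless it contains a computation on an input that is not accepted.

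\subsection{Literature Review}

Hatfield and Milgrom \cite{HM} develop matching with contracts under SUB, and Ayg\"un and S\"onmez \cite{AS} show that SUB does not give existence without a further assumption such as IRC. Chambers and Yenmez \cite{CY} obtain existence from PI in many-to-many markets. Bando, Hirai and Imamura \cite{BHI} weaken IRC to a monotonicity condition, and BBK replace it by IRP. These are sufficient conditions. Our question is whether an exact condition can be found for extending BBK's domain.

\textbf{Maximal domains.} The usual limit on an existence theorem is a maximal-domain result, in which one agent outside a domain is combined with agents inside it to destroy existence. See Hatfield and Kojima \cite{HKj}, Hatfield and Kominers \cite{HKm}, and, for pairwise stability, Gui\~naz\'u et al.\ \cite{GJMNO}. That literature works with agents who have preferences. BBK's domain does not contain all substitutable preferences, and we show that its admissible extensions cannot be recognized at all. We know of no earlier undecidability theorem for the existence of stable matchings on a domain of choice correspondences.

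\textbf{Computational complexity.} Deciding existence in a given market with couples is NP-complete \cite{Ronn}. Safety is a different kind of question, since it quantifies over all markets. Among problems with guaranteed existence, stable marriage is equivalent to evaluating comparator circuits \cite{Sub,CFL}, and Cs\'aji \cite{Csaji} proves PPAD-completeness for stable matchings in unimodular hypergraphs and related models. Our theorem applies to two-sided substitutable markets and covers every problem in the class TFNP of total NP search problems \cite{MP}. En and Faenza \cite{EF} prove a universality theorem of another kind: every finite lattice is a lattice of stable matchings.

\textbf{Techniques.} We use the standard encoding of machines by Wang tiles (see \cite{Berger}), Tseitin's parity contradiction \cite{Tseitin}, deferred acceptance \cite{GS}, and Haxell's theorem on independent transversals \cite{Haxell,GH}. Problems in which one must either compute or show that the instance is malformed are familiar in distributed computing \cite{BHKLOS}, and undecidability for networks of relations appears in \cite{MB}. The main new ingredient is a substitutable choice correspondence whose messages cannot be falsified by rewiring the market.

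Section~\ref{sec:model} sets out the model. Section~\ref{sec:mo} gives the construction and the main result for many-to-one markets, and Section~\ref{sec:mm} treats many-to-many markets. The Appendix contains the longer proofs.

\section{Model}\label{sec:model}

A market has finite sets of firms, workers and contracts. Each contract $x$ names one firm $f(x)$ and one worker $w(x)$. Agent $i$ has the set $X_i$ of contracts naming her and a choice correspondence $C_i$, which assigns to each $S\subseteq X_i$ a subset $C_i(S)\subseteq S$. A set $S$ is \emph{individually rational (IR)} for $i$ if $C_i(S)=S$, and $x$ is \emph{acceptable} if $\{x\}$ is IR. A \emph{matching} $\nu$ is a set of contracts. It is IR if $\nu_i=\nu\cap X_i$ is IR for every $i$. We write $S+x$ for $S\cup\{x\}$.

\begin{axiom}[SUB]
If $A\subseteq B$, then $C_i(B)\cap A\subseteq C_i(A)$.
\end{axiom}

\begin{axiom}[IRP]
If $A$ is IR, $x\notin A$ and $x\in C_i(A+x)$, then $A\subseteq C_i(A+x)$.
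\end{axiom}

\begin{axiom}[BA]
The relation on distinct contracts defined by $x\mathrel{P_i}y\iff C_i(\{x,y\})=\{x\}$ has no cycle.
\end{axiom}

An agent is \emph{persistent} if she satisfies SUB and IRP. A \emph{ranking worker} has a strict list of acceptable contracts and chooses the best listed contract in each menu, if there is one. Ranking workers satisfy SUB and BA.

\begin{lemma}\label{lem:pers}
For a persistent agent, subsets of IR sets are IR. If $A$ is IR and $A+x$ is not, then $x\notin C_i(A+x)$.
\end{lemma}
\begin{proof}
The first claim follows from SUB. If $x\in C_i(A+x)$, then IRP makes $A+x$ IR.
\end{proof}

\section{The many-to-one matching problem}\label{sec:mo}

We use BBK's notion of stability.

\begin{definition}[MO-stability]
A matching $\nu$ is \emph{MO-stable} if it is IR, each worker holds at most one contract, and no $x\notin\nu$, with firm $f$ and worker $w$, satisfies both $x\in C_f(\nu_f+x)$ and $C_w(\nu_w+x)=\{x\}$.
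\end{definition}

Theorem 3 of BBK states that such a matching exists when firms are persistent and workers satisfy SUB and BA. Under SUB, the assumption on workers leaves no room for improvement.

\begin{observation}
Let a worker satisfy SUB and have a cycle $x_1\mathrel{P}x_2\mathrel{P}\cdots\mathrel{P}x_k\mathrel{P}x_1$. Give each of her contracts to a separate firm, which finds it acceptable exactly when it lies on the cycle. These firms are persistent. If she is unmatched then $x_1$ blocks, and if she holds $x_j$ then its predecessor on the cycle blocks.
\end{observation}

We therefore turn to firms.

\begin{definition}[Safety]
A \emph{template} is a choice correspondence $C$ on a finite set $E$. A firm $f$ is a \emph{copy} of $C$ if some bijection $X_f\to E$ carries $C_f$ to $C$. In a \emph{$C$-market}, every firm is persistent or a copy of $C$, and every worker satisfies SUB and BA. The template is \emph{safe} if every $C$-market has an MO-stable matching.
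\end{definition}

A $C$-market is \emph{simple} if all firms are copies of $C$, all workers are ranking workers with at most two contracts, and no firm--worker pair has two contracts.

\begin{example}[Safe and unsafe templates]
A firm with two contracts and one seat, which ranks $a$ above $b$, violates IRP but is safe.\footnote{Replace workers by ranking workers as in Appendix~\ref{app:main}, and apply Lemma~\ref{lem:offers} to the firms' IR sets, with $a$ protected at each copy.} A firm that accepts singletons, chooses $a$ from $\{a,b\}$, $b$ from $\{b,c\}$, $c$ from $\{c,a\}$, and nothing from $\{a,b,c\}$ satisfies SUB but is not safe. Three willing workers already leave it with no stable matching.
\end{example}

\subsection{The construction}\label{sec:constr}

Our templates imitate finite networks of constraints. Fix an alphabet $\Lambda=\{0,\dots,L-1\}$ with $L\ge2$, and a finite list $\cR$ of relations $R\subseteq\Lambda^2\times\Lambda^2$. Each relation is \emph{total}: for every $p$ there is a $y$ with $(p,y)\in R$.

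\begin{definition}[Network]
A \emph{network} has finitely many nodes, each with a relation from $\cR$, two in-ports and two out-ports. Each in-port reads either a constant in $\Lambda$ or some out-port. A \emph{solution} gives every out-port a value so that, at each node, the pair $p$ read and the pair $y$ sent satisfy the node's relation. The network is \emph{tight} if it has no constants, every out-port is read by exactly one in-port, and no node reads itself.
\end{definition}

\textbf{The graph.} Let $n=2(L^2+2L)$. We define a graph $G$ whose edges have labels in $\Lambda$. It has a bipartite part on $\mathbb Z_n\times\{0,1\}$, in which $(i,0)$ and $(i+c,1)$ are joined by an edge labelled $c$ for each $c\in\Lambda$. For each $c$ it also has a separate cycle $O_c$ of length $2c+3$, with all edges labelled $c$. We use three facts.
\begin{enumerate}[label=(G\arabic*)]
\item $G$ has $5n/2$ vertices and maximum degree at most $L$, and $L<n/4$.
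\item Each label appears on $n$ pairwise disjoint edges.
\item $O_c$ is the only cycle of length $2c+3$ in $G$.
\end{enumerate}
Put $\Delta=(5nL/2)^2$ and $m=2\Delta+1$.

\textbf{Divisions.} The template has one \emph{division} for each $R\in\cR$. The contracts of a division are grouped into cells:
\begin{itemize}
\item two in-ports, each consisting of $m$ \emph{input cells};
\item two out-ports, each consisting of $m$ \emph{signal cells};
\item one \emph{reserve cell}, the disjoint union of sets $P_y$ of size $n$, for $y\in\Lambda^2$.
\end{itemize}
Each input or signal cell is a copy of the vertex set of $G$. Contracts in input cells are \emph{inputs}, and the others are \emph{outputs}. An \emph{input word for} $(p_1,p_2)$ consists of one edge labelled $p_j$ from each cell of in-port $j$, for $j=1,2$, with edges viewed as pairs of contracts. \emph{Output words} are defined in the same way from the signal cells. All words have $4m$ contracts.

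\textbf{Choice.} For a set $S$ of contracts of the division, let $J(S)$ be the inputs in $S$ and let $Z(S)$ be the outputs \emph{not} in $S$. A set $J$ of inputs is \emph{active} if it contains an input word. It \emph{licenses} $y$ if it strictly contains an input word, or if it is an input word for some $p$ with $(p,y)\in R$. The set $S$ is \emph{feasible} if, for some $y$,
\[
Z(S)\text{ contains an output word for }y,\quad\text{and}\quad Z(S)\cap P_y\ne\emptyset\text{ if }J(S)\text{ is active.}
\]
The division chooses all of a feasible menu. From an infeasible menu $S$ it chooses
\[
J(S)\ \cup\ \bigcup\,\{S\cap P_y : J(S)\text{ does not license }y\}.
\]
The template $C_\cR$ applies these rules separately in each division.

Thus a division always accepts its inputs, and it sends a message by leaving an output word unsigned. When active, it must also leave a matching reserve contract unsigned. That contract is a challenger unless the inputs license the message.

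\begin{lemma}\label{lem:template}
$C_\cR$ satisfies SUB. A set is IR exactly when it is feasible in every division.
\end{lemma}
\begin{proof}
Supersets of infeasible sets are infeasible, and supersets of a set licensing $y$ license $y$. Hence rejections persist as the menu grows, which is SUB. Now let $S$ be infeasible. If $S$ contains a signal contract, that contract is rejected. Otherwise $Z(S)$ contains output words for all $y$, so $J(S)$ is active and $S$ contains the whole reserve cell. As $R$ is total, $J(S)$ licenses some $y$, and $P_y$ is rejected.
\end{proof}

\subsection{The main result (many-to-one)}

A \emph{machine} is a nondeterministic one-tape Turing machine with binary inputs. It accepts an input if some run does. In statements about running time the machine is fixed. A market is presented by identifying the copies and their bijections, and the choices of the other agents may be queried.

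\begin{theorem}\label{thm:main}
There is an algorithm that converts each machine $M$ into a template $C_M$ satisfying SUB, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $M$ accepts every input of length less than $16k$, then every $C_M$-market with at most $k$ copies of $C_M$ has an MO-stable matching. In particular, $C_M$ is safe if $M$ accepts every input.
\item Suppose every run on input $u$ halts within $t\ge\max\{1,|u|\}$ steps. In time polynomial in $t$ one can build a simple $C_M$-market such that any MO-stable matching yields, in polynomial time, an accepting run on $u$. If $u$ is not accepted, this market has no MO-stable matching.
\item If $M$ runs in polynomial time and accepts every input, then an MO-stable matching of any $C_M$-market can be found in polynomial time, given an oracle for accepting runs of $M$.
\end{enumerate}
\end{theorem}

The proof has two parts. The first shows that markets behave like networks. A worker who ranks an output of one firm above an input of another takes the input exactly when the output is left unsigned. Such workers transmit words, and they can reproduce any tight network. In an arbitrary market, workers may instead scramble or merge the cells. The firms then use their freedom to choose among the many words for a message. The odd cycles ensure that a scrambled cell can be made to carry the true message, a constant, or nothing valid. Repeating each cell $m$ times lets all firms do this at once.

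The second part shows that networks behave like machines. Each node either fills in its part of a computation or raises an alarm. Alarms spread, and an alarmed node must satisfy a parity equation. On a correctly assembled torus with an odd total, the equations are contradictory, so the nodes must compute. Wherever the network is not a torus, its defects make the equations solvable.

\begin{corollary}[Undecidability]\label{cor:und}
No algorithm decides, from its table, whether a template satisfying SUB is safe. The safe templates satisfying SUB are not even recursively enumerable. There is no computable function $g$ such that every unsafe template satisfying SUB on a set $E$ has a counterexample with at most $g(|E|)$ copies.
\end{corollary}
\begin{proof}
Given a deterministic machine $T$, let $M$ accept $u$ if $T$, started on an empty tape, has not halted within $|u|$ steps, and reject $u$ otherwise. If $T$ never halts, then $C_M$ is safe by (i). If $T$ halts at step $s$, then $C_M$ is unsafe by (ii), and by (i) every counterexample has more than $s/16$ copies. An enumeration of the safe templates would enumerate the non-halting machines. A function $g$ would give a computable bound on halting times. Both are impossible.
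\end{proof}

A \emph{total NP search problem} is one in which every instance has a solution of polynomial length and solutions can be checked in polynomial time.

\begin{corollary}[Universality]\label{cor:tfnp}
For every total NP search problem $\Pi$ there is a safe template $C$ satisfying SUB such that finding an MO-stable matching in $C$-markets is equivalent to $\Pi$ under polynomial-time Turing reductions. The reduction from $\Pi$ uses one simple market.
\end{corollary}
\begin{proof}
Let $M$ guess a solution and check it. Accepting runs and solutions can be computed from each other in polynomial time. Apply (i), (ii) and (iii).
\end{proof}

\section{The many-to-many matching problem}\label{sec:mm}

When workers may hold several contracts, BBK use the stability notion of \cite{CY}. Their Theorem 1 gives existence when all agents are persistent.

\begin{definition}[CY-stability]
An IR matching $\nu$ is \emph{CY-stable} if there is no nonempty set $Y$ of contracts, disjoint from $\nu$, with $Y_i\subseteq C_i(\nu_i\cup Y_i)$ for every agent $i$, where $Y_i=Y\cap X_i$.
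\end{definition}

Under SUB, each element of such a set $Y$ blocks on its own, so it suffices to test single contracts \cite[Lemma 1]{BBK}. Call a market a \emph{many-to-many $C$-market} if every firm is persistent or a copy of $C$, and every worker is persistent or a ranking worker.

\subsection{Result (many-to-many)}

\begin{theorem}\label{thm:mm}
Theorem~\ref{thm:main} holds, with the same templates, for CY-stable matchings of many-to-many $C$-markets. Hence so do Corollaries~\ref{cor:und} and~\ref{cor:tfnp}, with safety defined by these markets.
\end{theorem}

The counterexamples are again simple markets. Beyond BBK's many-to-many domain they need only the template and workers with a strict ranking of two contracts.

\section{Conclusion}

BBK's theorem can be extended, but the substitutable correspondences that extend it admit no effective description. On the extended domains, finding a stable matching can be as hard as any total NP search problem.

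Our templates are very large, and we do not know whether safety is decidable for firms with a small fixed number of seats. Our theorems also do not rule out an exact axiom for domains that are required to contain every path-independent correspondence, since such agents could rewire a market in ways that persistent ones cannot. Two further cases are open: templates that satisfy IRC in place of SUB, and many-to-many markets in which both sides may use the same template.

\appendix
\section*{Appendix}

\section{Markets and networks}

\begin{proposition}\label{prop:sim}
Fix $\cR$ and let $C=C_\cR$. The following constructions take polynomial time.
\begin{enumerate}[label=(\alph*)]
\item From a many-to-many $C$-market with $k$ copies one can construct a network with $k|\cR|$ nodes, and from any solution of that network a CY-stable matching.
\item From a tight network one can construct a simple $C$-market, and from any MO-stable matching of that market a solution of the network.
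\end{enumerate}
\end{proposition}

\subsection{Two preliminary results}

The first is a form of firm-proposing deferred acceptance.

\begin{lemma}\label{lem:offers}
Give each firm $f$ a family $\cF_f$ of subsets of $X_f$, closed under taking subsets, and a set $K_f\in\cF_f$ of \emph{protected} contracts. Let every worker be a ranking worker or persistent, and give each persistent worker $w$ an IR set $I_w$ of protected contracts. With polynomially many steps and queries one can find a matching $\nu$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\nu_f\in\cF_f$ for all $f$, $\nu_w$ is IR for all $w$, and $I_w\subseteq\nu_w$ for persistent $w$;
\item if $x\notin\nu$ has firm $f$ and worker $w$, and $x\in C_w(\nu_w+x)$, then $x\notin K_f$ and $\nu_f+x\notin\cF_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each firm offers a maximal member of $\cF_f$ containing $K_f$. Offers are examined one at a time, beginning with the sets $I_w$. A ranking worker keeps her best acceptable offer so far and refuses all others, including any she kept earlier. A persistent worker keeps an offer if it forms an IR set with those she has kept, and refuses it otherwise. After a refusal, the firm extends its remaining offers to a maximal member of $\cF_f$ among its unrefused contracts. Each contract is offered at most once. Let $\nu$ consist of the offers kept at the end. Then (i) holds.

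A refused contract $x$ satisfies $x\notin C_w(\nu_w+x)$. For a ranking worker this is because her holding only improves. For a persistent worker it follows from Lemma~\ref{lem:pers}, because her holding only grows. So a contract as in (ii) was never offered. It is therefore unprotected, and $\nu_f+x\notin\cF_f$ by maximality.
\end{proof}

The second is the algorithmic form of Haxell's theorem.

\begin{lemma}[{\cite[Corollary 5]{GH}}]\label{lem:IT}
Fix $\Delta$. Suppose a graph has maximum degree at most $\Delta$ and its vertices are partitioned into classes of size at least $2\Delta+1$. Then it has an independent set with one vertex in each class, and such a set can be found in polynomial time.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:sim}(a)}

A worker who is both persistent and a ranking worker is treated as a ranking worker.

\textbf{Step 1: classifying the inputs.}
We declare each input of each copy to be \emph{fixed}, \emph{idle}, or \emph{attached} to an output.

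Each persistent worker $w$ selects a maximal IR subset $I_w$ of her inputs. These inputs are fixed.

The \emph{head} of a ranking worker's list is the longest initial segment containing no contract with a copy. Take the ranking workers in some order. A worker \emph{settles} on the best contract in her head that is IR for its firm together with the contracts on which earlier workers settled with that firm, if there is such a contract. Suppose she does not settle and her list contains an input. Let $x$ be the first input on her list, and let $x'$ be the first contract after the head. If $x=x'$, then $x$ is fixed. Otherwise $x'$ is an output, and $x$ is attached to $x'$.

All remaining inputs are idle. Note that at most one input is attached to any output.

\textbf{Step 2: controlling one input cell.}
The \emph{suppliers} of an input cell $K$ are the signal and reserve cells that contain an output to which some vertex of $K$ is attached. A \emph{message} for a signal cell is a label $c$, and its \emph{options} are the edges labelled $c$. A message for a reserve cell is a pair $y$, and its options are the singletons in $P_y$. Every message has at least $n$ pairwise disjoint options.

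Once each supplier has chosen an option, a vertex of $K$ is \emph{lit} if it is attached to an output in a chosen option. An edge of $K$ is \emph{possible} if it contains all fixed vertices of $K$ and each of its ends is fixed or lit.

\begin{lemma}\label{lem:cell}
Each input cell $K$ has a \emph{source}, which is either a constant in $\Lambda$ or a signal cell supplying $K$, with the following property. For any messages of the suppliers, their options can be chosen so that every possible edge is labelled by the constant or by the source's message, respectively.
\end{lemma}
\begin{proof}
Whenever we arrange that no edge is possible, any constant serves as the source.

If $K$ has two or more fixed vertices, at most one edge contains them all. If there is such an edge, take its label as the source.

If $K$ has exactly one fixed vertex, that vertex has at most $L<n$ neighbours. Each supplier has an option that lights none of them, and then no edge is possible.

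Now let $K$ have no fixed vertex. Call a supplier \emph{heavy} if at least $n$ vertices of $K$ are attached to it. Every other supplier has an option that lights nothing in $K$, and chooses it. By (G1) there are at most two heavy suppliers. If there is none, no edge is possible.

Suppose there are two. Each has at most $3n/2$ vertices of $K$ attached to it. So at most $3n/4$ of its $n$ disjoint options light two vertices, and at least $n/4>L$ of them light at most one. Choose such an option for the first supplier. For the second, choose such an option that lights no neighbour of the vertex lit by the first. No edge is possible.

Suppose there is exactly one. If it is a reserve cell, it lights at most one vertex, and no edge is possible. If it is a signal cell, take it as the source, and let $c$ be its message. If some edge of its cycle $O_c$ fails to light both ends of an edge of $K$, choose that edge, so that no edge is possible. Otherwise the attachments map $O_c$ injectively onto a cycle of the same length in $K$. By (G3) this cycle is $O_c$. Choosing any edge of $O_c$ then lights exactly one edge, and its label is $c$.
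\end{proof}

\textbf{Step 3: the network.}
Join two input cells if they share a supplier. An input cell has at most $5n/2$ suppliers. A supplier has at most $5nL^2/2$ contracts, so it supplies at most that many cells. Hence all degrees are at most $\Delta$. By Lemma~\ref{lem:IT}, we can select one cell from each in-port so that no two selected cells share a supplier.

Form a network with one node for each division of each copy. An in-port reads the source of its selected cell, if the source is a constant, and otherwise reads the out-port containing the source.

Take a solution. If a division sends $y=(y_1,y_2)$, give the message $y_j$ to every cell of its out-port $j$, and the message $y$ to its reserve cell. For the suppliers of each selected cell, choose options by Lemma~\ref{lem:cell}. These choices do not interfere with each other. Choose options arbitrarily for all other signal and reserve cells. Let $\rho$ be the union of the chosen options. In the division just considered, $\rho$ consists of an output word for $y$ and one element of $P_y$.

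\textbf{Step 4: the matching.}
Let $\cF_f$ be the family of IR sets of $f$. For a copy, protect $X_f\setminus\rho$, which is IR by Lemma~\ref{lem:template}. For any other firm, protect the contracts on which workers settled. Let $\nu$ be given by Lemma~\ref{lem:offers}. It is IR. We claim:
\begin{equation}\label{eq:inputs}
\text{every fixed input is in $\nu$, and every other input in $\nu$ is attached to an output in $\rho$.}
\end{equation}
A persistent worker holds $I_w$, and by its maximality she holds no other input.

For ranking workers, we first show by induction along the order of Step 1 that a settled worker holds the contract on which she settled, and that an unsettled worker holds nothing in her head. Any contract that she passed over is not IR together with earlier settled contracts. Those lie in $\nu$, so she does not hold it. If she settled, her contract is protected, so by Lemma~\ref{lem:offers}(ii) she holds it or a better one. The better ones were passed over. This completes the induction.

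Now consider an unsettled worker whose list contains an input, with $x$ and $x'$ as in Step 1. All inputs are protected, so she holds $x$ or a better contract, and hence no other input. If $x=x'$, the better contracts form her head, so she holds $x$. If $x\ne x'$ and she holds $x$, then she would choose $x'$ over it. By Lemma~\ref{lem:offers}(ii), $x'$ is unprotected, so $x'\in\rho$. This proves \eqref{eq:inputs}.

\textbf{Step 5: no blocking.}
Let $x\notin\nu$ have firm $f$ and worker $w$, with $x\in C_w(\nu_w+x)$. Then $x$ is unprotected and $\nu_f+x$ is not IR. If $f$ is not a copy, it rejects $x$ by Lemma~\ref{lem:pers}.

Suppose $f$ is a copy. Then $x\in\rho$. Let $S$ be the holding of $f$ in the division of $x$, and let that division read $p$ and send $y$ in the network solution. The set $S$ is feasible and $S+x$ is not. If $x$ is a signal contract, it is rejected. Otherwise $x\in P_y$. Since adding a reserve contract destroyed feasibility, $J(S)$ is active. If $J(S)$ strictly contains an input word, it licenses $y$. If it is an input word, then by \eqref{eq:inputs} its edges in the two selected cells are possible. By Lemma~\ref{lem:cell} it is a word for $p$, and it licenses $y$ because $(p,y)$ satisfies the division's relation. In both cases $x$ is rejected.

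No single contract blocks, and all agents satisfy SUB. So $\nu$ is CY-stable. Cells have constant size for fixed $\cR$, so every step takes polynomial time.\qed

\subsection{Proof of Proposition~\ref{prop:sim}(b)}

Create one copy of $C$ for each node. Only the division belonging to the node's relation is used. Each contract of the other divisions has its own worker, who finds it unacceptable. Each reserve contract of the used division has its own worker, who finds it acceptable. When an in-port reads an out-port, pair their contracts by cell number and vertex of $G$. Each pair has its own worker, who finds both contracts acceptable and ranks the output first. This market is simple.

Let $\nu$ be MO-stable, and let $S$ be a firm's holding in its used division. By Lemma~\ref{lem:template}, $S$ is feasible, as witnessed by some $y$. Every output of the division is its worker's first choice. So each $x\in Z(S)$ is rejected from $S+x$, and $S+x$ is infeasible. Consequently $Z(S)$ is exactly an output word for $y$, together with one element of $P_y$ if $J(S)$ is active. Let the node send $y$.

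Firms always choose inputs. Hence a worker with two contracts holds her input exactly when she does not hold her output. It follows that $J(S)$ is an input word for the pair $p$ that the node reads. It is thus active, and $Z(S)$ contains some $x\in P_y$. Since $x$ is rejected from $S+x$, the word $J(S)$ licenses $y$. So $(p,y)$ satisfies the node's relation.\qed

\section{Networks and machines}

\begin{proposition}\label{prop:mach}
From a machine $M$ one can compute an alphabet and a list $\cR_M$ of sixteen total relations with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $M$ accepts every input of length less than $N$, every network with at most $N$ nodes has a solution. If $M$ runs in polynomial time and accepts every input, a solution can be found in polynomial time with an oracle for accepting runs.
\item If all runs on $u$ halt within $t\ge\max\{1,|u|\}$ steps, one can build in time polynomial in $t$ a tight network, any solution of which yields an accepting run on $u$ in polynomial time.
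\end{enumerate}
\end{proposition}

\subsection{Tiles}

At the cost of a constant factor in running time, we may assume that $M$ has the following form. Its tape is infinite to the right, and its tape alphabet contains $0$, $1$ and the blank $\square$. It starts on the first square in state $q_0$, moves its head at every step, and never moves off the left end. After accepting it moves right forever, whereas a run that halts without accepting has no applicable instruction. Finally, it ignores everything after the first blank on its initial tape.\footnote{It marks the squares it visits, and after meeting a blank it treats every unvisited square as blank.} Thus, if $M$ accepts $u$, it has an infinite run on every tape over $\{0,1,\square\}$ that begins with $u\square$.

A \emph{tile} is a quadruple of colours (west, east, south, north). The horizontal colours are $\circ$, $q^{\to}$ and $q^{\gets}$, for states $q$. The vertical colours are tape symbols $\gamma$ and pairs $(q,\gamma)$. For a \emph{column label} $\alpha\in\{0,1,\square,\#\}$ and a \emph{row label} $\beta\in\{\start,\run\}$, define a set of tiles $\Theta(\alpha,\beta)$ as follows.
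\begin{itemize}
\item For $\alpha\ne\#$, the set $\Theta(\alpha,\run)$ contains all \emph{copy} tiles $(\circ,\circ,\gamma,\gamma)$ and all \emph{arrival} tiles $(q^{\to},\circ,\gamma,(q,\gamma))$ and $(\circ,q^{\gets},\gamma,(q,\gamma))$. For each instruction taking $(q,\gamma)$ to $(q',\gamma')$, it contains the \emph{move} tile $(\circ,q'^{\to},(q,\gamma),\gamma')$ if the head moves right, and $(q'^{\gets},\circ,(q,\gamma),\gamma')$ if it moves left.
\item For $\alpha\ne\#$, the set $\Theta(\alpha,\start)$ contains $(\circ,\circ,*,\alpha)$ and $(q_0^{\to},\circ,*,(q_0,\alpha))$, where $*$ is any vertical colour.
\item $\Theta(\#,\run)$ contains $(h,\circ,\square,\square)$, and $\Theta(\#,\start)$ contains $(h,q_0^{\to},\square,\square)$, where $h$ is $\circ$ or any $q^{\to}$.
\end{itemize}
A \emph{board} is a pair of periodic label sequences $(\alpha_i)_{i\in\mathbb Z}$ and $(\beta_j)_{j\in\mathbb Z}$. Columns labelled $\#$ are \emph{walls}. A \emph{filling} places a tile of $\Theta(\alpha_i,\beta_j)$ at each $(i,j)$ so that adjacent colours agree.

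\begin{lemma}\label{lem:tiles}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $(\alpha_i)$ has a period at most $N$ and $M$ accepts every input of length less than $N$, then the board has a filling invariant under every translation that preserves the board.
\item Let $u$ and $t$ be as in Proposition~\ref{prop:mach}(b). Every filling of the board that repeats the column labels $\#\,u\,\square^{t+2}$ and the row labels $\start,\run^{t+1}$ contains an accepting run on $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If there is no wall or no start row, use $(\circ,\circ,\square,\square)$ on walls and $(\circ,\circ,\alpha_i,\alpha_i)$ elsewhere. Otherwise the walls and start rows cut the plane into rectangles. For each word $\tau$ of labels between consecutive walls, we have $|\tau|<N$, so we can fix an infinite run on the tape $\tau\square\square\cdots$. Write its initial configuration in the north colours of the start row, and its later configurations in the following rows, until the next start row. If the head enters the right wall, use copy tiles in the remaining rows. Choose the west colours of walls and the south colours of start rows to match their neighbours. This rule depends only on the labels, so the filling is invariant.

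(ii) In a start row, the wall's east colour forces the north colours up to the next wall to be the initial configuration on $u$. In a run row, only move tiles have an east colour $q^{\to}$ or a west colour $q^{\gets}$, and move tiles occur exactly above the head. So if the row lies above a configuration, it has one move tile, the corresponding arrival tile, and copy tiles elsewhere between the walls. The head cannot reach a wall in $t+1$ steps. The $t+1$ run rows therefore record a run of $t+1$ steps, and such a run has accepted.
\end{proof}

\subsection{The relations}

A letter of $\Lambda$ is a tuple $(\ell,\kappa,a,z,b,r)$ consisting of a row or column label, a colour, and four bits. There is one relation for each \emph{type} $(\alpha,\beta,\varepsilon)$ with $\varepsilon\in\{0,1\}$, which makes sixteen relations. The in-ports are called west and south, and the out-ports east and north.

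Suppose a node reads $(\ell_1,\kappa_1,a_1,z_1,b_1,r_1)$ from the west and $(\ell_2,\kappa_2,a_2,z_2,b_2,r_2)$ from the south. It may pick a tile $\theta\in\Theta(\alpha,\beta)$ and bits $a,e,e',b$, and send
\[
(\beta,\ \mathrm{east}(\theta),\ a,\ e,\ b,\ b_2)\ \text{ to the east},\qquad
(\alpha,\ \mathrm{north}(\theta),\ a,\ e',\ b,\ b_1)\ \text{ to the north},
\]
provided that two rules hold.
\begin{enumerate}[label=(R\arabic*)]
\item If $a=0$, then $a_1=a_2=0$, $\kappa_1=\mathrm{west}(\theta)$ and $\kappa_2=\mathrm{south}(\theta)$.
\item If $a=1$, $\ell_1=\beta$, $\ell_2=\alpha$ and $r_1=r_2$, then $e+e'+z_1+z_2\equiv\varepsilon\pmod 2$.
\end{enumerate}
The bit $a$ is the alarm. The relation is total, since a node can take $a=1$ and choose $e$ to satisfy (R2).

\subsection{Proof of Proposition~\ref{prop:mach}}

\textbf{Part (a).}
Define partial maps $\pi$ and $\sigma$ on the nodes. Put $\pi v=v'$ if the west port of $v$ reads the east port of $v'$ and the two nodes have the same row label. Put $\sigma v=v'$ if the south port of $v$ reads the north port of $v'$ and they have the same column label.

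A nonempty set $U$ of nodes is \emph{closed} if $\pi$ and $\sigma$ are defined on $U$ and both permute it. The nodes reachable by these maps from a member of a closed set form a closed set. Hence a minimal closed set is the reachable set of each of its members, and minimal closed sets are pairwise disjoint. At a node $v$ of a closed set, the relay bits read are
\begin{equation}\label{eq:relay}
r_1=b(\sigma\pi v),\qquad r_2=b(\pi\sigma v),
\end{equation}
where $b(\cdot)$ denotes the bit $b$ picked by a node.

Suppose $\pi$ and $\sigma$ commute on a minimal closed set $U$. Fix $v_0\in U$, and map $\mathbb Z^2$ onto $U$ by $\varphi(i,j)=\pi^{-i}\sigma^{-j}v_0$. The column label of $\varphi(i,j)$ depends only on $i$, and the row label only on $j$. They form a board with periods at most $N$. If $\varphi$ takes the same value at two points, translation by their difference preserves $\varphi$, and so preserves the board. The filling of Lemma~\ref{lem:tiles}(i) therefore assigns a well-defined tile to each node of $U$. Give these nodes their tiles and set $a=0$. Rule (R1) holds on $U$.

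Give every other node an arbitrary tile from its set, and set $a=1$. In each minimal closed set $U$ on which the maps do not commute, pick $v_U$ with $\sigma\pi v_U\ne\pi\sigma v_U$. Set $b=1$ at the nodes $\sigma\pi v_U$ and $b=0$ at all other nodes. By \eqref{eq:relay}, $r_1\ne r_2$ at $v_U$.

Only the bits $e_v$ and $e'_v$ remain to be chosen. Call a node \emph{constrained} if the hypothesis of (R2) holds there. This does not depend on the remaining bits. By construction, every minimal closed set contains an unconstrained node.

We claim that the equations (R2) of the constrained nodes have linearly independent coefficient rows over $\mathbb F_2$. Suppose instead that all unknowns cancel in the sum of the equations of a nonempty set $U$ of constrained nodes. For $v\in U$, the unknown $e_v$ occurs in the equation of $v$ as its own bit $e$. It must also occur as a bit read by some $v'\in U$, possibly $v$ itself. Since $v'$ is constrained, it reads the east port of $v$ at its west port and has the same row label. So $\pi v'=v$. Thus every element of $U$ is the image under $\pi$ of an element of $U$, and $\pi$ permutes $U$. The unknowns $e'_v$ show in the same way that $\sigma$ permutes $U$. So $U$ is closed and contains an unconstrained node, a contradiction.

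The equations are therefore solvable, and the network has a solution. Closed sets are found by reachability, and the equations are solved by elimination. Each tile is found by locating its rectangle, whose sides are at most $N$, and following a run, with one oracle call for each input word. This gives the polynomial-time claim.

\textbf{Part (b).}
Take one period of the board in Lemma~\ref{lem:tiles}(ii), and close it into a torus. Each position is a node with the labels of that position, and it reads its west and south neighbours. Put $\varepsilon=1$ at one node and $\varepsilon=0$ elsewhere. This network is tight.

Suppose a solution has $a=1$ at some node. By (R1), $a=1$ at its east and north neighbours, and hence everywhere. All labels agree, and $r_1=r_2$ everywhere by \eqref{eq:relay}. So every node satisfies its parity equation. Each bit $e$ or $e'$ occurs twice in the sum of these equations, which gives $0\equiv1$. Hence $a=0$ everywhere. By (R1), the colours in the solution form a periodic filling, and Lemma~\ref{lem:tiles}(ii) gives an accepting run.\qed

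\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:mm}}\label{app:main}

Let $C_M=C_{\cR_M}$. It is computable from $M$ and satisfies SUB by Lemma~\ref{lem:template}.

For many-to-many $C_M$-markets, parts (i) and (iii) follow from Propositions~\ref{prop:sim}(a) and~\ref{prop:mach}(a), since $k$ copies give $16k$ nodes.

For a many-to-one $C_M$-market, follow BBK in extending each worker's relation $P_w$ to a linear order on her acceptable contracts. This is possible by BA and takes polynomially many queries. Replace her by the corresponding ranking worker, and let $\nu$ be CY-stable in the new market. Each worker holds at most one contract, which is acceptable, so $\nu$ is IR in the original market. Suppose $x\notin\nu$ and $C_w(\nu_w+x)=\{x\}$. Then $x$ is acceptable by SUB, and it is ranked above any contract that $w$ holds. So its firm rejects it from $\nu_f+x$. Hence $\nu$ is MO-stable, which proves parts (i) and (iii) of Theorem~\ref{thm:main}.

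Part (ii) of Theorem~\ref{thm:main} follows from Propositions~\ref{prop:mach}(b) and~\ref{prop:sim}(b). A simple market is also a many-to-many $C_M$-market, and the previous paragraph shows that its CY-stable matchings are MO-stable. So part (ii) holds for CY-stability as well. The proofs of the two corollaries use only parts (i)--(iii), and therefore apply to both models.\qed

\end{document}
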